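# Exact algorithms and a complexity trichotomy for mixed-integer linear fractional program problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper classifies the complexity of exactly minimizing a sum of $p$ linear ratios over the mixed-integer points of a rational polytope of small dimension, on which the denominators are positive. Fix any pattern of linear relations among $p$ pairwise non-proportional denominators, and let $r$ be its rank. For $p\le2$, the problem is fixed-parameter tractable in the number of variables plus constraints. For $p=3$, and for $p\ge4$ with $r=2$, it is W[1]-hard in this parameter, but solvable in polynomial time in every fixed dimension. For every other pattern it is NP-hard with two integer variables in a rectangle. The upper bound for three ratios uses a recent theorem of Ari and Hildebrand. The algorithm for rank two is polynomial in $p$ as well. Polynomial solvability extends to arbitrarily many bounded continuous variables when the numbers of integer variables and general constraints are fixed.

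**Keywords:** linear fractional program; mixed-integer optimization; output space branching; fixed-parameter tractability; computational complexity

**Mathematics Subject Classification:** 90C11, 90C26, 90C32, 90C60

## 1. Introduction

Sums of linear ratios occur in hospital charge setting [1] and bond portfolio selection [2]. With continuous variables, two ratios can be treated by a parametric simplex method [3], although they are already NP-hard in unbounded dimension [4]. A fixed number of positive ratios admits an approximation scheme [5]. For integer variables, Chaiblaine and Moulaï [6] gave an exact method. Ge and Jiao [7] recently treated the mixed-integer problem by branching in the output space of the denominators. Their bound on the number of mixed-integer linear subproblems has order $\epsilon^{-p}$ at accuracy $\epsilon$. It is exponential both in the number of ratios and in the number of correct digits.

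For linear objectives, Lenstra's theorem [8, 9] gives exact solutions in polynomial time in fixed dimension, with a degree independent of the dimension. Quartic objectives are NP-hard in the plane [10], whereas cubic ones are polynomially solvable there [11]. Ari and Hildebrand recently solved quadratic [12] and bounded cubic [13] integer programs in every fixed dimension, and Wei obtained the quadratic case independently (see [14]). The degree of the bound in [12] grows with the dimension. These theorems apply to at most three ratios, because clearing $p$ denominators gives a polynomial of degree $p$. The W[1]-hardness results for quadratic objectives due to Herrmann and to Ari and Hildebrand (see [15]) use an unbounded number of constraints.

We ask how far Lenstra's theorem extends to the problem of [7]:

$$
\text{(LFP):}\quad\begin{cases}\min\ f(x)=\displaystyle\sum_{i=1}^p\frac{a_i(x)}{b_i(x)}\\[2mm] \text{s.t. } x\in P\cap(\mathbb R^{n_a}\times\mathbb Z^{n_q}),\quad P=\{x\mid Ax\le h,\ \underline x\le x\le\overline x\}.\end{cases}
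$$

Here $n=n_a+n_q$, the matrix $A$ has $m$ rows, the bounds are finite, the $a_i$ and $b_i$ are affine, and $b_i>0$ on $P$. The data are rational and have binary size $L$. To *solve* (LFP) means to report infeasibility or to return an optimal solution, whose continuous coordinates may be algebraic numbers.

Ratios with proportional denominators can be merged. We therefore call $B\in\mathbb Q^{p\times r}$ a *pattern* if it has rank $r$, its rows are pairwise non-proportional, and $Bw>0$ for some $w$. An instance *has pattern $B$* if its vector of denominators equals $Bw(x)$ for some affine map $w$. For example, any number of denominators that differ only in their constant terms have a pattern with $r\le2$.

Throughout, $g$ denotes a computable function that may change between occurrences, and exponents written $O(1)$ are absolute. Our contributions are the following.

(1) If $p\le2$, then (LFP) can be solved in time $g(n+m)L^{O(1)}$ (Theorem 3.2).

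(2) If $p\le3$ or $r\le2$, then (LFP) can be solved in polynomial time for each fixed $n$ (Theorem 3.1). For $r\le2$, the number $p$ and the pattern may be part of the input. The same holds for fixed $n_q$ and $m$ with $n_a$ unrestricted (Corollary 3.1), which is how the large instances in [7] grow.

(3) For every pattern with $p\ge3$, (LFP) is W[1]-hard in the parameter $n+m$ (Theorem 4.1). Thus (1) does not extend to three ratios unless FPT = W[1].

(4) For every pattern with $p\ge4$ and $r\ge3$, (LFP) is NP-hard with $n=n_q=2$ and $m=0$ (Theorem 4.2).

These statements classify every pattern. Polynomiality for $p\le3$ in fixed dimension is a consequence of [13] and routine reductions. The main new results are the algorithm for rank two, the absolute exponent in (1), and the two lower bounds.

Several ideas come from earlier work. Branching along a flat direction is Lenstra's, and flat directions valid for many right-hand sides appear in parametric integer programming [16]. Lemma 3.2 is related to the decomposition of Frank and Tardos [17]. The Pell congruences and Gödel's coding of tables in Section 4.1 are classical tools from Hilbert's tenth problem [18]. Nguyen and Pak [19] used continued fractions to store data in systems with few constraints. Section 4.2 adapts the quartic reduction of [10].

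Section 2 reduces (LFP) to a sign problem and constructs a convex relaxation. Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Equivalent sign problem and its relaxation

We use four known results.

**(K1)** [8, 9] Integer linear programs in $k$ variables can be solved in time $g(k)L^{O(1)}$. There is $\omega=\omega(n)\ge1$ such that, for $k\le n$, every nonempty compact convex subset of $\mathbb R^k$ without integer points has width at most $\omega$ along some nonzero integer vector.

**(K2)** [20] Let a convex set be defined by a first-order formula over the reals whose numbers of variables and polynomials, and whose degrees, are at most $k$. In time $g(k)L^{O(1)}$ one can find an integer point of size at most $g(k)L$ in the set, or decide that it has no integer point.

**(K3)** [21] For a fixed number of real variables, quantifier elimination and the computation of algebraic sample points take polynomial time. If the numbers of variables and polynomials and the degrees are at most $k$, the time is $g(k)L^{O(1)}$.

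**(K4)** [13, Theorem 1.2] (see also [14, Section 1.2]) In every fixed dimension, a cubic polynomial can be minimized over the integer points of a rational polytope in polynomial time.

The *sign problem* is

$$\text{(SP):}\qquad\text{find an integer point of } S=\{x\in P\mid f(x)<0\},\text{ or report that none exists.}$$

**Theorem 2.1.** *For fixed $n$, (LFP) reduces in polynomial time to instances of (SP) with the same $n$, $m$ and pattern. For $p\le2$, the reduction takes time $g(n+m)L^{O(1)}$.*

**Proof.** For $p\le2$, read "polynomial" below as $g(n+m)L^{O(1)}$. Fix the integer variables. By (K3), the minimum of $f$ on the resulting fiber of $P$ is a root of a nonzero integer polynomial of polynomial degree and size. By root separation, distinct fiber minima differ by more than some computable $\delta$ of polynomial size.

Each $b_i$ is minimized at a vertex of $P$, so $f$ and its gradient have bounds of polynomial size on $P$. Make the constraints integral, and let $\Delta$ be the product of the absolute values of the nonzero minors of their matrix. The vertices of every fiber lie in $\Delta^{-1}\mathbb Z^{n_a}$. Write a point of a fiber as a convex combination of at most $n+1$ vertices, and round the weights to nonnegative multiples of $1/N$ with sum one. This gives a point of the same fiber on the grid $(N\Delta)^{-1}\mathbb Z^{n_a}$. For a suitable $N$ of polynomial size, $f$ changes by less than $\delta/2$.

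Restricting to this grid and rescaling gives a pure integer problem, whose feasibility is decided by (K1). The function $f-\gamma$ has the same denominators as $f$. Bisection on $\gamma$ with (SP) therefore finds a point within $\delta$ of the optimal value of (LFP). Its integer part is optimal, and (K3) gives an optimal point of its fiber. □

Suppose now that $r\le2$. If $p=1$, add the ratio $0/b_1$. Number the denominators so that $b_i=\alpha_ib_1+\alpha_i'b_2$ for all $i$, with the trivial representations for $i=1,2$. Put

$$t(x)=\frac{b_1(x)}{b_2(x)},\qquad \eta_\tau=b_1-\tau b_2,\qquad c_\tau=\sum_{i=1}^pa_i\prod_{l\ne i}(\alpha_l\tau+\alpha_l').$$

On $P$, the value $f(x)$ is $c_{t(x)}(x)$ times a positive function of $b_1(x)$ and $b_2(x)$. The function $c_\tau$ is affine in $x$ and has degree less than $p$ in $\tau$.

**Theorem 2.2.** *Let $p\le3$ or $r\le2$. In time $n^{m+O(1)}L^{O(1)}$ one can list instances, each obtained by fixing all but at most $m+6$ continuous variables at their bounds, one of which has the optimal value of (LFP).*

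**Proof.** Let $x^*$ be optimal, with continuous part $y^*$. If $p\le3$, let $E$ consist of the continuous columns of $A$ and of all $a_i,b_i$, and put $c=0$. If $r\le2$, use only $A,b_1,b_2$, and let $c$ be the continuous part of $c_{t(x^*)}$. Any optimal solution of the linear program of minimizing $c^\top y$, subject to $Ey=Ey^*$ and the bounds, may replace $y^*$.

Perturb $c$ by $(\varepsilon,\varepsilon^2,\dots)$ with $\varepsilon>0$ infinitesimal, and take an optimal basis. It has at most $m+6$ columns. Every nonbasic variable has nonzero reduced cost and lies at the bound indicated by its sign. This sign is that of the unperturbed reduced cost or, if that vanishes, is determined by the basis. The unperturbed reduced costs are polynomials of degree less than $p$ in $t(x^*)$. Each basis thus has $O(np)$ possible sign vectors, which root isolation lists. □

We next relax $S$ when $r\le2$. To allow restrictions to affine subspaces, let $P=\{x\in\mathbb R^k\mid u_j(x)\ge0\text{ for all }j\}$ be any polytope on which the denominators are positive. For an interval $T$, write $P^T$ and $S^T$ for the parts of $P$ and $S$ on which $t\in T$. If $T$ is closed, then $P^T$ is a polytope. An arrow denotes the linear part of an affine function.

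**Definition 2.1.** *The critical polynomials of $P$ are the determinants, not identically zero in $\tau$, whose rows are $\vec\eta_\tau$ and $k-1$ of the forms $\vec c_\tau,\vec u_1,\vec u_2,\dots$. A closed interval $I$ is $R$-regular if no critical polynomial vanishes on $I$ and the absolute value of each varies on $I$ by a factor of at most $R$.*

Critical polynomials have degree at most $p$. They do not depend on constant terms, so parallel sections of $P$ have the same critical polynomials.

Let $I$ be $R$-regular, and suppose that $t$ is not constant on $P$. A *basis* is a set $J$ of $k-1$ indices for which $\Delta_J(\tau)=\det(\vec\eta_\tau,(\vec u_j)_{j\in J})$ is not identically zero. For $\tau\in I$, let $y_J(\tau)$ be the common zero of $\eta_\tau$ and the $u_j$, $j\in J$. Cramer's rule gives an identity of affine functions

$$c_\tau=\psi_J(\tau)+\nu(\tau)\eta_\tau+\sum_{j\in J}\phi_j(\tau)u_j.\tag{2.1}$$

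Here $\psi_J(\tau)=c_\tau(y_J(\tau))=N_J(\tau)/\Delta_J(\tau)$ with $\deg N_J\le p$. Each $\phi_j$ is zero or, up to sign, a quotient of critical polynomials.

Call $J$ *optimal at $\tau$* if $y_J(\tau)\in P$ and all $\phi_j(\tau)\ge0$. For $\tau\in I\cap t(P)$ the function $\eta_\tau$ is not constant, so linear programming duality provides an optimal basis. Then $\psi_J(\tau)$ is the minimum of $c_\tau$ on the slice $t=\tau$.

**Lemma 2.1.** *In this setting, let $T\subseteq I$ be a closed interval of positive length. Let $J$ be optimal at $t_0\in T$, with $\gamma=-\psi_J(t_0)>0$. Suppose that $|T|\,|\psi_J'|\le\Lambda\gamma$ on $T$, where $\Lambda\ge1$. Then there are a polytope $K$ and a point $x_0\in K$ with $t(x_0)=t_0$ such that*

$$x_0+\mu(K-x_0)\subseteq S^T\subseteq K,\qquad \mu=\frac1{64kR^5\Lambda^2}.$$

*For rational data, both are computable by linear programming.*

**Proof.** Put $\Phi=\sum_{j\in J}\phi_j(t_0)u_j$. By (2.1) and regularity, every $x\in P^T$ satisfies

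$$\psi_J(t(x))+R^{-2}\Phi(x)\le c_{t(x)}(x)\le\psi_J(t(x))+R^2\Phi(x).\tag{2.2}$$

On $T$ we have $\psi_J\ge-2\Lambda\gamma$. Hence, with $\beta=2R^2\Lambda\gamma$,

$$S^T\subseteq K:=\{x\in P^T\mid\phi_j(t_0)u_j(x)\le\beta,\ j\in J\},$$

and $\Phi\le k\beta$ on $K$.

Let $x_1$ maximize $b_2$ on the slice $K\cap\{t=t_0\}$. We claim that $b_2\le Rb_2(x_1)$ on $K$. An optimal basis of this linear program gives $b_2=b_2(x_1)+\nu_0\eta_{t_0}-s$, where $s$ is a nonnegative combination of $k-1$ slacks of $K$ whose linear parts are multiples of forms $\vec u_j$. Let $e$ span the common kernel of these linear parts. Then $\vec b_2(e)=\nu_0\vec\eta_{t_0}(e)$, and $\vec\eta_\tau(e)$ is a nonzero multiple of a critical polynomial. For $x\in K$ with $t(x)=\tau$, we have $\eta_{t_0}(x)=(\tau-t_0)b_2(x)$. Therefore

$$b_2(x_1)\ge b_2(x)\bigl(1-\nu_0(\tau-t_0)\bigr)=b_2(x)\frac{\vec\eta_\tau(e)}{\vec\eta_{t_0}(e)}\ge\frac{b_2(x)}R.$$

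Put $\lambda=1/(16kR^4\Lambda)$ and $x_0=(1-\lambda)y_J(t_0)+\lambda x_1$. For $x\in K$, let $x'=(1-\mu)x_0+\mu x$. Then $\Phi(x')\le2\lambda k\beta=\gamma/(4R^2)$ and $b_2(x')\ge\lambda b_2(x_1)/2$. Consequently,

$$|t(x')-t_0|=\frac{\mu b_2(x)|t(x)-t_0|}{b_2(x')}\le\frac{2\mu R|T|}\lambda=\frac{|T|}{2\Lambda}.$$

So $\psi_J(t(x'))\le-\gamma/2$, and (2.2) gives $x'\in S^T$. □

## 3. Exact algorithms and their theoretical analysis

### 3.1. Branching method

Given finitely many nonzero polynomials and $\rho>0$, call an interval $I$ of positive length *$\rho$-clear* if all their complex roots are at distance at least $|I|/\rho$ from $I$. If $H$ is one of these polynomials and has degree $d$, factorization gives

$$|H(\tau)|\le(1+\rho)^d|H(\tau')|,\qquad |I|\,|H'(\tau)|\le d\rho|H(\tau)|\qquad(\tau,\tau'\in I).\tag{3.1}$$

We cover the set $t(P\cap\mathbb Z^k)$ as follows.

(i) From a bound on the denominators of these values, choose a rational $\epsilon>0$ such that distinct values differ by more than $4\epsilon$.

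(ii) Let $\Xi$ consist of $0$ and, for each root, a rational number within $\epsilon$ of its real part.

(iii) For each $\xi\in\Xi$, each sign and each integer $i\ge0$, form the interval of those $\tau$ for which $\xi$ is a nearest point of $\Xi$ and

$$2\epsilon(1+\rho/2)^i\le\pm(\tau-\xi)\le2\epsilon(1+\rho/2)^{i+1}.$$

Retain it if it meets $t(P\cap\mathbb Z^k)$, which (K1) decides.

Such an interval has length at most $\rho\epsilon(1+\rho/2)^i$ and distance at least $\epsilon(1+\rho/2)^i$ from the roots. It is therefore $\rho$-clear or a single point. At most one further value of $t$ lies within $2\epsilon$ of each $\xi$, and (K1) finds it. For a single value of $t$, (SP) is an integer linear program. Only the $\rho$-clear intervals need further treatment.

### 3.2. Algorithm for denominators of rank two

**Theorem 3.1.** *For each fixed $n$, the instances of (LFP) with $p\le3$ or $r\le2$ can be solved in polynomial time. The number $m$, and for $r\le2$ the number $p$, are part of the input.*

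**Proof.** By Theorem 2.1 it suffices to solve (SP). For $p\le3$, apply (K4) to $f\prod_ib_i$.

For $r\le2$ we use induction on the dimension $k$. If $t$ is constant on $P$, apply (K1). Otherwise apply the branching method with $\rho=1/p$ to the critical polynomials and all nonzero $N_J$. This gives polynomially many intervals $I$. By (3.1), each is $3$-regular, and each nonzero $\psi_J$ varies on $I$ by a factor of at most $9$ and satisfies $|I|\,|\psi_J'|\le2|\psi_J|$.

The signs of $\psi_J$ and the $\phi_j$ are constant on $I$. For each basis with $\psi_J<0$ and all $\phi_j\ge0$, test whether the line $u_j=0$, $j\in J$, meets $P^I$. If none does, $S^I$ is empty. Otherwise we obtain a rational $t_0\in I$ at which such a basis is optimal. Lemma 2.1 then applies with $T=I$, $R=3$ and $\Lambda=18$, so $\mu$ depends only on $k$.

If $x_0+\mu(K-x_0)$ has an integer point, we are done. Otherwise $K$ has width at most $\omega/\mu$ along a nonzero integer vector, which (K1) finds from the vertices of $K$. The integer points of $S^I$ then lie on a bounded number of hyperplanes. Parametrize the integer points of each hyperplane and recurse. The depth is at most $n$, and both the branching and the growth of the data are polynomial at each level. □

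Together with Theorem 2.2, this gives the large-scale version.

**Corollary 3.1.** *For fixed $n_q$ and $m$, the instances of (LFP) with $p\le3$ or $r\le2$ can be solved in polynomial time, with $n_a$ unrestricted.*

### 3.3. Algorithm for two ratios

The preceding algorithm may create on the order of $L$ branches at each of $n$ levels. To avoid this, we use a bounded number of long intervals and keep each flat direction as a new coordinate. After at most $n$ directions, the search is confined to a much smaller cube.

For the rest of Section 3, let $p=2$ and $q=a_1b_2+a_2b_1$, so that $S=\{x\in P\mid q(x)<0\}$. The polytopes considered have $O(n+m)$ constraints. The letter $C$ denotes computable constants that depend only on $n+m$.

**Lemma 3.1.** *Let $I$ be $R$-regular, with $R\ge2$, and let $x^*\in S^I$. Let $T$ be the component of $t(S^I)$ containing $t(x^*)$, and put $\Sigma=S^T$. There is $v\in\Sigma$ with the following properties.*

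*(a) The point $v$ is a local minimizer of $q$ on $P^I$, and the Hessian of $q$ is positive definite along the smallest face of $P^I$ containing $v$.*

*(b) Write $q(v+d)=-\gamma+G(d)+Q(d)$, with $G$ linear and $Q$ a quadratic form. Then $|G(d)|,|Q(d)|\le R^C\gamma$ whenever $v+d\in\operatorname{conv}\Sigma$.*

**Proof.** Every convex subset of $S^I$ that meets $\Sigma$ is contained in $\Sigma$. Hence a minimizer of $q$ on the closure of $\Sigma$ has a neighborhood in $P^I$ that lies in $\Sigma$. Choose such a minimizer $v$ on a face of least dimension. Along that face, the gradient at $v$ vanishes and the Hessian is positive semidefinite. A null direction would lead, at constant $q$, to a minimizer on a smaller face. This proves (a). Also $|q|\le\gamma$ on $\Sigma$.

We claim that $x_0+\mu(\operatorname{conv}\Sigma-x_0)\subseteq\Sigma$ for some $x_0\in\Sigma$ and $\mu\ge R^{-C}$. If $T$ is a point, then $\Sigma$ is convex and the claim holds.

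Otherwise, observe that a given basis is optimal on a subinterval of $I$. Indeed, the signs of the $\phi_j$ are constant, and the set where $y_J(\tau)\in P$ is the image of a segment under $t$. So one basis $J$ is optimal on a closed interval $T'\subseteq T$ with $|T'|\ge|T|/C$, and $\psi_J<0$ there. Let $t_0$ maximize $|N_J|$ on $T'$. Since $\deg N_J\le2$, interpolation at three equally spaced points of $T'$ bounds $|N_J|$ and $|T|\,|N_J'|$ by $C|N_J(t_0)|$ on $\overline T$. Since $\Delta_J$ is affine and $I$ is regular, $|T|\,|\Delta_J'|\le R|\Delta_J|$ there. Thus $|T|\,|\psi_J'|\le CR^2|\psi_J(t_0)|$, and Lemma 2.1 on $\overline T$ proves the claim.

Quadratic interpolation along lines through $x_0$ now gives $|q|\le R^C\gamma$ on $\operatorname{conv}\Sigma$. Evaluating $q$ at $v$, $v+d/2$ and $v+d$ yields (b). □

Two nonnegative numbers are *within a factor $H$* if each is at most $H$ times the other. In particular, zero is within a factor $H$ only of zero.

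**Lemma 3.2.** *Given a rational polynomial $\varphi$ of degree at most two in at most $n$ variables and an integer $N\ge2$, one can compute in time $C(L+\log N)^{O(1)}$ at most $C$ numbers with the following property. For every integer $z$ with $\|z\|_\infty\le N$, the value $|\varphi(z)|$ is within a factor $N^C$ of one of them.*

**Proof.** Write $\varphi(z)=c^\top\zeta$, where $\zeta\in\mathbb Z^s$ is the vector of monomials, and let $\zeta$ range over all integer vectors with $\|\zeta\|_\infty\le N^2$. By Cramer's rule, any $s+1$ such vectors satisfy a nontrivial integer relation with coefficients of absolute value at most $H=s!N^{2s}$. Hence there are no $s+1$ positive values $|c^\top\zeta|$ of which each exceeds $sH$ times the next.

Using (K1), take the largest value, then the largest value less than $1/(sH)$ times it, and continue. The at most $s$ positive numbers obtained, together with $0$, suffice. □

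**Lemma 3.3.** *Write $x=(z,y)\in\mathbb R^j\times\mathbb R^{k-j}$ with $j<k$. Let $N\ge2$ be an integer, and let the rational interval $I$ be $N$-regular for the fibers $z=\text{const}$ of $P$. In time $C(L+\log N)^{O(1)}$ one can list at most $C$ integer affine functions $w(z,y)$, each with primitive $y$-part, such that the following holds. If $\|z\|_\infty\le N$ and $S^I$ has an integer point over $z$, then it has one over $z$ at which $|w|\le N^C$ for some listed $w$.*

**Proof.** Let the $u_i$ now denote all constraints of $P^I$, and take linear parts with respect to $y$. Let $(z,y^*)$ be an integer point of $S^I$ with $\|z\|_\infty\le N$. Apply Lemma 3.1 in its fiber.

The optimality conditions give $G=\sum_{i\in J}\lambda_i\vec u_i$ with $\lambda_i\ge0$, where $(\vec u_i)_{i\in J}$ is a basis of the span of the forms active at $v$. By (a), the pair $(v,\lambda)$ is the unique solution of

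$$u_i(z,v)=0\quad(i\in J),\qquad\nabla_yq(z,v)=\sum_{i\in J}\lambda_i\vec u_i.$$

The matrix of this linear system does not depend on $z$. For fixed $J$, therefore, $v$, $\lambda$ and the slacks $s_i=u_i(z,v)$ are affine in $z$, and $\gamma$ is quadratic in $z$.

By Lemma 3.2 we can list, without knowing $z$, at most $C$ tuples $(J,\bar s,\bar\lambda,\bar\gamma)$. One of them has the correct $J$ and approximates all $s_i$, $\lambda_i$ and $\gamma$ within a factor $H=N^C$. Enlarge $H$ so that $H\ge4$ and (b) holds with the bound $H\gamma$. For each tuple, define

$$D=\Bigl\{d\ \Big|\ \vec u_i(d)\ge-\bar s_i\text{ for all }i,\ \ \sum_{i\in J}\bar\lambda_i\vec u_i(d)\le\bar\gamma,\ \ Q(d)\le\bar\gamma\Bigr\}.$$

This set is compact and star-shaped about $0$.

Consider the correct tuple. For $i\in J$ we have $s_i=\bar s_i=0$, so $\vec u_i$ is nonnegative on $D$ and at $y^*-v$. By (b),

$$y^*\in v+H^3D.\tag{3.2}$$

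Conversely, if $d\in H^{-3}D$, then $v+d$ satisfies all constraints, and $G(d),Q(d)\le\gamma/4$. As $D$ is star-shaped, $v+H^{-3}D\subseteq\Sigma$. Taking convex hulls and using (b) again gives

$$\{z\}\times(v+H^{-5}\operatorname{conv}D)\subseteq S^I.\tag{3.3}$$

Find the least integer $\sigma\ge0$ for which a nonzero integer vector $\pi$ satisfies $|\pi^\top d|\le2^\sigma$ on $D$, and take $\pi$ primitive. This is possible by (K2): the condition is convex in $\pi$, and we can impose $\pi_l\ge1$ for each $l$ in turn.

If $2^\sigma\le2\omega H^5$, then (3.2) gives $|\pi^\top(y^*-v)|\le2\omega H^8$. Otherwise $\operatorname{conv}D$ has width greater than $2^{\sigma-1}$ along every nonzero integer vector. By (K1), the set $v+\omega2^{1-\sigma}\operatorname{conv}D$ then contains an integer point $y'$. This point satisfies $|\pi^\top(y'-v)|\le2\omega$, and $(z,y')\in S^I$ by (3.3).

For each tuple, obtain $w$ from the affine function $\pi^\top(y-v(z))$ by rounding its coefficients to integers. Rounding changes its value by at most $jN+1$. □

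A *node* $(k,\ell)$ consists of an integer affine map $\mathbb Z^k\to\mathbb Z^n$ and an integer $\ell\ge1$. Its polytope, again called $P$, is the preimage of the original polytope intersected with the cube $[-2^\ell,2^\ell]^k$. The root is the original instance of (SP), with $\ell\le L$. The constant $M$ is chosen in Section 3.4. The algorithm stops as soon as it finds an integer point of $S$.

**Steps at a node:**

**Step 0.** If $k=0$ or $\ell\le M$, enumerate the integer points of the cube and close the node. Otherwise put $R=2^{\lceil\ell/M\rceil}$, $N_0=(1+R)^2$ and $N_{j+1}=N_j^C$, with the exponent of Lemma 3.3.

**Step 1.** Apply the branching method with $\rho=R$ to the critical polynomials of $P$, and solve (SP) at the single values. Regard each retained interval $I$ as divided into $R$ equal *cells*, without listing them. Create the record $(I,z)$ with $z$ empty.

**Step 2.** A *record* $(I',z)$ consists of a run $I'$ of consecutive cells and the first $j$ coordinates $z$ of an affine unimodular coordinate system. If $j=k$, create a child node in the coordinates $z$, with $\ell'=\lceil\log_2N_k\rceil$.

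If $j<k$, mark at most $C$ cells of $I'$, including all cells at distance less than $|I|/R$ from a root of a critical polynomial of the fibers $z=\text{const}$. Each maximal run $I''$ of unmarked cells is $R$-clear for these polynomials, and hence $N_j$-regular. Apply Lemma 3.3 to $I''$ with $N=N_j$, and create the record $(I'',(z,w))$ for each listed $w$. Repeat until all records have been processed.

**Step 3.** Every marked cell is $1$-clear for the critical polynomials of $P$, and hence $4$-regular. Apply Lemma 3.3 to it with $j=0$ and $N=4$. This gives at most $C$ hyperplanes $w=\text{const}$. For each hyperplane, use (K1) to find a maximal affinely independent set of its integer points in the cube. If there are any, parametrize the integer points of their affine hull by a Hermite normal form. The points in the cube then have coordinates bounded by $2^{C\ell}$. Create the corresponding child of lower dimension.

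### 3.4. Theoretical analysis

**Theorem 3.2.** *For $p\le2$, (LFP) can be solved in time $g(n+m)L^{O(1)}$, and also in time $g(n_q+m)\,n^{m+O(1)}L^{O(1)}$.*

**Proof.** By Theorems 2.1 and 2.2, it suffices to prove the first bound for (SP).

Every solution of a node gives a solution of the root. Conversely, suppose that a node has a solution that is not found in Step 0 or 1. Then some initial record has a solution. If $S^{I'}$ has an integer point with $\|z\|_\infty\le N_j$, then either a marked cell contains a solution, or Lemma 3.3 gives a successor record with a solution satisfying $\|(z,w)\|_\infty\le N_{j+1}$. Primitivity ensures that $(z,w)$ extends to a unimodular coordinate system. Thus a child from Step 2 or Step 3 has a solution, and the algorithm is correct.

We next count children. Apply Lemma 3.2 to the numerator and denominator of $t(x)-\xi=\eta_\xi(x)/b_2(x)$. On $P\cap\mathbb Z^k$, the value $|t(x)-\xi|$ is within a factor $2^{C\ell}$ of one of $C$ numbers. Since $\log_2(1+R/2)\ge\ell/(2M)$, Step 1 retains at most $CM$ intervals. Each produces at most $C$ records and marked cells.

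Hence there is $C_0\ge2$, independent of $M$, such that a node has at most

- $C_0M$ children of the same dimension, each with $\ell'\le C_0\ell/M$;
- $C_0M$ children of lower dimension, each with $\ell'\le C_0\ell$.

Each child is obtained by a bounded number of root approximations, linear algebra operations and calls to (K1) and (K2). Each of these multiplies the size of the data by at most $C$. So we may also assume that a child's data are at most $C_0$ times as long as its parent's.

Choose $M=2C_0^3$. We claim that the subtree of a node $(k,\ell)$ has at most $V_k\ell^2$ nodes, where $V_0=1$ and $V_k=2+2C_0^3MV_{k-1}$. By induction on $k$ and then on $\ell$, its size is at most

$$1+C_0MV_k(C_0\ell/M)^2+C_0MV_{k-1}(C_0\ell)^2\le V_k\ell^2.$$

Finally, consider a path with $s$ steps of the first kind. It has at most $n$ steps of the second kind, so $1\le LC_0^n(C_0/M)^s$. This gives $C_0^s\le C_0^nL$. All data therefore have size at most $CL^2$, and every node takes time $CL^{O(1)}$. □

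## 4. Complexity lower bounds

### 4.1. Three ratios

A *zero system* for $Z\subseteq\mathbb Z^s$ is a system of linear constraints on bounded integer variables, among them $t,f_0,f_1,f_2$, with two properties. First,

$$F=f_0+f_1t+f_2t^2$$

is nonnegative at every solution. Second, the solutions with $F=0$ project onto $Z$ in $s$ designated variables. We construct zero systems for products of arbitrary sets, using a number of constraints that depends only on the number of factors.

A *gadget* is a system of linear constraints on input variables and on new bounded integer variables. It *computes* a quantity under a promise if, for inputs satisfying the promise, it is feasible and a designated variable equals that quantity in every solution. When the promise fails, we use only the bounds on the variables. Linear combinations, floors of rational linear functions and residues modulo a constant are computed by obvious gadgets.

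For an integer $e\ge1$, define

$$X_0=1,\quad Y_0=0,\quad X_{j+1}=eX_j+(e^2-1)Y_j,\quad Y_{j+1}=X_j+eY_j.$$

The following facts are standard [18]. Both $X_j(e)$ and $Y_j(e)$ are integer polynomials in $e$ and are at most $(2e)^j$. Also $X_j(1)=1$ and $Y_j(1)=j$. For $e\ge2$ and $D=e^2-1$, we have $X_j+Y_j\sqrt D=(e+\sqrt D)^j$, and these pairs are all nonnegative integer solutions of $x^2-Dy^2=1$. For $J\ge1$, the cone

$$\mathcal C(e,J)=\{(x,y)\mid y\ge0,\ X_J(e)y\le Y_J(e)x\}$$

contains the pairs with $j\le J$, and its nonzero points satisfy $x\pm y\sqrt D>0$.

**Lemma 4.1.** *Given positive integers $J,H,e'$, one can construct $e\ge2$ with $\log e=O(\log H+J\log(2e'))$, and a gadget with $O(1)$ variables and constraints and size $O(J\log e)$, as follows. Under the promise that $(x,y)=(X_j(e),Y_j(e))$ with $0\le j\le J$, and that $s$ is an integer with $|s|\le H$, it computes*

$$sx,\quad sy,\quad sj,\quad sX_j(e'),\quad sY_j(e').$$

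**Proof.** Put $W=2H(2e')^J+1$. Take the least $e>W$ with $e\equiv1\pmod W$ and $e\equiv e'\pmod{W+1}$. Impose

$$H(x,y)\pm(x',y')\in\mathcal C(e,J),\qquad x'\equiv s\pmod W.$$

Since $x\equiv1\pmod W$, the pair $(x',y')=s(x,y)$ is feasible.

Conversely, $x+y\sqrt D$ is a unit, so $x'+y'\sqrt D=(s_1+s_2\sqrt D)(x+y\sqrt D)$ with integers $s_1,s_2$. The cone conditions give $|s_1\pm s_2\sqrt D|\le H$. As $\sqrt D>H$, we get $s_2=0$, and the congruence then gives $s_1=s$. The last three products are the residues of least absolute value of $y'$ modulo $W$ and of $x',y'$ modulo $W+1$. □

The next lemma adds a choice among $K$ values, while multiplying the size by only about $K^{2/k}$.

**Lemma 4.2.** *Let $k\ge1$, $\kappa\ge2$, $K=\kappa^k$, and $\emptyset\ne\mathcal A\subseteq\{0,\dots,K-1\}$. A zero system of size $L'$ for $Z$ can be extended, by at most $g(k)$ variables and constraints, to a zero system for $\mathcal A\times Z$ of size at most $g(k)\kappa^2(L'+K^{O(1)})$. The construction takes time polynomial in this bound.*

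**Proof.** Write $t',f_0',f_1',f_2',F'$ for the quantities of the given system. Call a number *short* if its size is at most $g(k)K^{O(1)}$. For $0\le i<K$, write $i=\sum_{l=1}^kd_l\kappa^{l-1}$ with $0\le d_l<\kappa$. Put $\gamma_d=1+d\,\kappa!$, and define

$$U=\prod_{l=1}^k(1+\gamma_{d_l}\theta),\qquad V=U\sum_{l=1}^k\frac{\varepsilon^l}{1+\gamma_{d_l}\theta}.$$

These are polynomials in $\theta,\varepsilon$ with short nonnegative integer coefficients that depend on $i$. We treat $\theta,\varepsilon,\delta$ as indeterminates until their values are fixed below.

*(i) Choosing $i$ and reading short tables.* Apply Lemma 4.1 with $J=K-1$, $e'=1$ and a sufficiently large short $H$, and put $D=e^2-1$. Introduce integer variables $(x,y)\in\mathcal C(e,K-1)$ with $1\le x\le X_{K-1}(e)$. Then $x^2-Dy^2\ge1$, with equality exactly when

$$(x,y)=(X_i(e),Y_i(e))\quad\text{for some }0\le i<K.\tag{4.1}$$

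Under the promise (4.1), we can read the entry $T_i$ of any table of short nonnegative integers fixed before $H$. Let $\Gamma=K!\,(1+\max_iT_i)$. The numbers $1+(i+1)\Gamma$ are pairwise coprime, so some short $N\ge0$ is congruent to $T_i$ modulo $1+(i+1)\Gamma$ for every $i$. For $H\ge N+\Gamma$, Lemma 4.1 supplies $i$ and $si$ in the constraints

$$N=s+\Gamma(s+si)+T,\qquad0\le s\le N,\qquad0\le T\le(i+1)\Gamma.$$

These force $T=T_i$. The lemma then also computes $Tx$ and $Ty$.

Use this for one table whose set of entries is $\mathcal A$; its output is the new designated variable. Use it also for every coefficient of $U^2$, $UV$ and $V^2$.

*(ii) The leading part of the objective.* Put

$$F_*=D(x+1)t^2-2Dyt+x-1=\frac{D((x+1)t-y)^2+x^2-Dy^2-1}{x+1},$$

$$\alpha=(x+1)U,\qquad t^*=\frac y{x+1}+\frac VU,\qquad\Omega=\alpha(t-t^*)=U((x+1)t-y)-(x+1)V.$$

Under (4.1),

$$\frac{D\Omega^2}{x+1}=U^2F_*-2DUV((x+1)t-y)+D(x+1)V^2.\tag{4.2}$$

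As a polynomial in $\theta,\varepsilon,t$, the right side is $F_*$ plus terms divisible by $\theta$ or $\varepsilon$. Part (i) computes the coefficients of these further terms. Replace them by the variables that compute them, and call the result $F_0$. Those variables have short bounds. So there is a short $H_0\ge1$ such that, even if (4.1) fails,

$$|F_0-F_*|\le\theta H_0\qquad\text{whenever }|t|\le2\text{ and }0<\varepsilon\le\theta\le1.\tag{4.3}$$

*(iii) Attaching the given system.* Put

$$G=-DU\Omega\,t'+\delta^2\alpha^2f_0'+\delta\alpha\Omega f_1'+\Omega^2f_2'.$$

This is a polynomial in $\theta,\varepsilon,\delta,t$, of degree at most two in $t$. We must compute its coefficients. With $e_l'=X_{\kappa^{l-1}}(e)$, the promise (4.1) gives

$$x+y\sqrt D=\prod_{l=1}^k\Bigl(X_{d_l}(e_l')+Y_{d_l}(e_l')\,Y_{\kappa^{l-1}}(e)\sqrt D\Bigr).$$

Hence each coefficient of $G$ is a combination, with short integer multipliers, of at most $g(k)$ products. Each product consists of one of $t',f_0',f_1',f_2'$ and at most $g(k)$ factors of the form $d_l$, $X_{d_l}(e_l')$ or $Y_{d_l}(e_l')$.

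Let $H_1$ bound the absolute values of all partial products. Its size is $O(L')+g(k)K^{O(1)}$. Let $e_l$ be the integer given by Lemma 4.1 for $(\kappa-1,H_1,e_l')$. Repeated use of that lemma computes all coefficients of $G$, once we have the pairs

$$(X_{d_l}(e_l),Y_{d_l}(e_l)),\qquad l=1,\dots,k.\tag{4.4}$$

*(iv) Reading the pairs (4.4) from $t$.* Let $\Lambda$ be the least multiple of $\kappa!$ exceeding $2H_0(X_{K-1}(e)+1)$ and all $X_{\kappa-1}(e_l)$. The numbers $\Lambda+\gamma_d$, $0\le d<\kappa$, are pairwise coprime. Indeed, a common prime factor would divide $\kappa!$, while each number is $1$ modulo $\kappa!$. Fix

$$\Pi=\prod_{d<\kappa}(\Lambda+\gamma_d)\prod_{i<K}(X_i(e)+1),\qquad\theta=\frac1\Lambda,\qquad\varepsilon=\frac1{4\Pi}.$$

Introduce $\sigma_0,\dots,\sigma_k\in[0,1]\cap\Pi^{-1}\mathbb Z$, represented by integer variables, and set

$$t=\sum_{l=0}^k\varepsilon^l\sigma_l+\delta t'.$$

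Different tuples $\sigma$ give sums $\sum_l\varepsilon^l\sigma_l$ that differ by at least $2\varepsilon^{k+1}$. Under (4.1), the sum equals $t^*$ for the admissible tuple

$$\sigma_0=\frac y{x+1},\qquad\sigma_l=\frac\Lambda{\Lambda+\gamma_{d_l}}\quad(l=1,\dots,k).\tag{4.5}$$

Given integers $T_0,\dots,T_{\kappa-1}\in[0,\Lambda)$, choose $0\le N<\Pi$ with

$$N\equiv\lceil T_d(\Lambda+\gamma_d)/\Lambda\rceil\pmod{\Lambda+\gamma_d}\qquad(0\le d<\kappa).$$

Under (4.5), $\lfloor N\sigma_l\rfloor\equiv T_{d_l}\pmod\Lambda$. Thus gadgets compute the pairs (4.4), and hence the coefficients of $G$, under the promises (4.1) and (4.5). Let $\widehat G$ be $G$ with its coefficients replaced by the corresponding variables.

*(v) The objective.* The bounds on the variables give $|\widehat G|\le H_2$ for $|t|\le2$ and $0<\delta\le1$, with $H_2$ independent of $\delta$. Fix $\delta$, the reciprocal of a positive integer, so that $\delta H_2<\varepsilon^{2k+2}$ and always $\delta|t'|\le\varepsilon^{k+1}$. Then $|t|\le2$. Define

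$$F=F_0+\delta\widehat G.$$

This has degree at most two in $t$, with coefficients affine in the variables. Every solution of the constraints falls under one of three cases.

- If (4.1) fails, then $F_*\ge1/(x+1)$. By (4.3), $F_0\ge1/(2x+2)\ge\varepsilon^{2k+2}$, so $F>0$.
- If (4.1) holds and (4.5) fails, then $|t-t^*|\ge\varepsilon^{k+1}$. By (4.2), $F_0\ge\varepsilon^{2k+2}$, so $F>0$.
- If both hold, then $\widehat G=G$ and $\Omega=\alpha\delta t'$. By (4.2), $F_0=\delta DU\Omega t'$, so $F=\delta^3\alpha^2F'$.

The last case can be realized for every $i$ and every solution of the given system. Now clear the denominators of $t$ and $F$, and introduce variables for the rescaled $t$ and the three coefficients. The result is a zero system for $\mathcal A\times Z$.

We have added at most $g(k)$ variables and constraints. With $L''=L'+g(k)K^{O(1)}$, the sizes of $e_l$, $\Lambda$ and $\Pi$ are $O(L'')$, $O(\kappa L'')$ and $O(\kappa^2L'')$, respectively. All other new numbers can be taken of size at most $g(k)\kappa^2L''$. □

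**Theorem 4.1.** *For every pattern with $p\ge3$, deciding whether a pure integer instance of (LFP) has a feasible point with $f\le0$ is W[1]-hard in the parameter $n+m$.*

**Proof.** We reduce from the W[1]-hard problem of finding a clique of size $k_0\ge2$ [22]. Let the graph have vertices $0,\dots,\nu-1$ and at least one edge. Put

$$k=\binom{k_0}2,\qquad\kappa=\lceil\nu^{2/k}\rceil,\qquad\mathcal A=\{\nu u+v\mid u\text{ and }v\text{ are adjacent}\}.$$

Then $\nu^2\le K\le2^k\nu^2$. Start from the system $t=f_0=f_1=f_2=0$ and apply Lemma 4.2 $k$ times. This gives a zero system for $\mathcal A^k$ with at most $g(k)$ variables and constraints. Since $\kappa^{2k}=K^2$, its size is $g(k)\nu^{O(1)}$.

Add integer variables $z_1,\dots,z_{k_0}\in[0,\nu-1]$, and equate the $k$ designated variables with the numbers $\nu z_j+z_l$, $j<l$. A solution with $F\le0$ exists exactly when the graph has a clique of size $k_0$.

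Let $\beta_1,\dots,\beta_p$ be the rows of the pattern $B$. Choose rational $w_0,w_1$ with $Bw_0>0$ and $Bw_1>0$ such that the quotients $\beta_i(w_1)/\beta_i(w_0)$, $i=1,2,3$, are distinct. Parametrize the segment $[w_0,w_1]$ affinely as $w(t)$ over an interval containing the range of $t$, and put $b_i=\beta_i(w(t))>0$.

The polynomials $b_1,b_2,b_3$ have degree at most one and are pairwise non-proportional. Their three pairwise products therefore form a basis of the polynomials of degree at most two. Hence

$$\frac F{b_1b_2b_3}=\frac{a_1}{b_1}+\frac{a_2}{b_2}+\frac{a_3}{b_3},$$

with $a_1,a_2,a_3$ linear in $f_0,f_1,f_2$. Take all other numerators to be zero. □

### 4.2. Four ratios

**Theorem 4.2.** *For every pattern with $p\ge4$ and $r\ge3$, (LFP) is NP-hard with two integer variables, no continuous variables, and only bound constraints.*

**Proof.** Restrict the rows $\beta_i$ to the span of three generic rational points with $Bw>0$. They remain pairwise non-proportional and now have rank three. The cone $\{w\mid Bw\ge0\}$ is then pointed and three-dimensional.

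Take two of its extreme rays. At most one row vanishes on both. Since $p\ge4$, at least two rows are positive on one of these rays. Let $w_0$ span that ray, and number and scale the rows so that $\beta_1(w_0)=\beta_2(w_0)=1$. Let $\beta_3,\beta_4$ define the two facets through $w_0$. Every row vanishing at $w_0$ is a nonzero nonnegative combination of $\beta_3$ and $\beta_4$. Moreover, $\beta_2=\beta_1+\lambda\beta_3+\lambda'\beta_4$, and after possibly exchanging $\beta_3$ and $\beta_4$ we have $\lambda\ne0$.

The forms $\beta_1,\beta_3,\beta_4$ are coordinates. Define an affine map $w(x,y)$ by

$$b_1=1,\qquad b_3=\epsilon x,\qquad b_4=\epsilon^2(x-\epsilon y),$$

where $b_i=\beta_i(w(x,y))$. Let

$$f=\frac{x/(\lambda\epsilon)-2y}{b_1}-\frac{x/(\lambda\epsilon)}{b_2}-\frac y{b_3}+\frac{\epsilon y}{b_4},$$

with all other numerators zero. Direct calculation gives

$$f=\frac{x^2+(\lambda'/\lambda)\epsilon x(x-\epsilon y)}{1+\lambda\epsilon x+\lambda'\epsilon^2(x-\epsilon y)}-2y+\frac{y^2}{x(x-\epsilon y)}.$$

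Let $1\le x\le N$ and $0\le y\le N$. There is an integer $C_B\ge1$, depending only on the pattern, such that for $0<\epsilon\le1/(C_BN)$ all denominators are positive and

$$\Bigl|f-\frac{(x^2-y)^2}{x^2}\Bigr|\le C_B\epsilon N^3.\tag{4.6}$$

It is NP-complete to decide, given integers $0\le\alpha<\mu$ and $\gamma\ge2$, whether $x^2\equiv\alpha\pmod\mu$ has a solution with $1\le x<\gamma$ [23]. Substitute $y=\alpha+\mu s$, with integer variables $1\le x\le\gamma-1$ and $0\le s\le\gamma^2$. Take $N=\mu(\gamma^2+1)$ and $\epsilon=1/(3C_BN^5)$.

By (4.6), the minimum of $f$ is at most $1/(3N^2)$ if the congruence has such a solution. Otherwise it is at least $2/(3N^2)$. □

**Remark 4.1.** The gap in this proof has polynomial binary size. Unless P = NP, these patterns therefore admit no algorithm that reaches additive accuracy $\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$, even with two variables.

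## 5. Conclusions

For bounded mixed-integer sums of linear ratios with positive denominators, the number and rank of the denominators determine how much of Lenstra's theorem survives.

| Pattern | Upper bound | Lower bound |
|---|---|---|
| $p\le2$ | $g(n+m)L^{O(1)}$ | – |
| $p=3$, or $p\ge4$ and $r=2$ | polynomial for fixed $n$ | W[1]-hard in $n+m$ |
| $p\ge4$ and $r\ge3$ | – | NP-hard for $n=2$, $m=0$ |

In the first two rows, arbitrarily many continuous variables are allowed when $n_q$ and $m$ are fixed. The algorithms are theoretical: their constants are large, and they have not been implemented. The best exponent of $L$ in the second row, and the classification for unbounded feasible regions, are not determined here.
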